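# Gromov-Wasserstein Coarsening versus Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost, in the quadratic Gromov-Wasserstein geometry, when a graph is reduced by merging nodes and averaging weights (coarsening) instead of being replaced by an arbitrary small network (condensation). For reconstruction, the loss in squared error is at most a factor $4/3$. For comparison with other networks, the loss in size is exponential in $1/\varepsilon^2$. Specifically, suppose that squared distances to all networks with at most $M$ nodes must be preserved within relative error $\varepsilon$, allowing a nonnegative offset. For small $\varepsilon$ and $M\ge\varepsilon^{-4}$, the worst-case number of nodes is $M^{\Theta(1/\varepsilon^2)}$ for coarsening and, up to logarithmic factors, $\Theta(M/\varepsilon^4)$ for condensation. The upper bounds need no metric structure and hold for hypergraphs of every fixed order with vector-valued weights. The lower bounds already hold for undirected weighted graphs.

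## 1. Introduction

Large graphs are often reduced before they are analyzed. Sparsification deletes nodes and edges, coarsening merges nodes and averages their weights, and condensation builds a small synthetic network. The Gromov-Wasserstein (GW) distance [1, 2] compares networks of different sizes, so it gives a common standard for all three.

GW coarsening was studied by Chen et al. [3] and by Taveras, Segarra, and Uribe [4], whose work is our starting point. They evaluate their pair-merging algorithms by reconstruction error and by a downstream task based on GW distances to dictionary atoms. *We ask, for each kind of criterion, whether coarsening can compete with unrestricted reduction.*

For reconstruction, the unrestricted problem is GW sketching, or quantization [5, 6]. Its optimum is at most the coarsening optimum [4, Appendix C]. Equality is known under definiteness assumptions on the weights [7]. We prove a converse inequality with no such assumption.

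Downstream tasks need more. Barycenters of fixed size [8], linear graph dictionaries [9], and template-based classifiers [10] evaluate distances to small networks that are unknown when the reduction is made. The reduction must therefore preserve distances to all such *templates*.

Two lines of work are closest to this requirement. Weak regularity [11] and random sampling [12] preserve partition statistics of dense graphs, with exponential [13] and polynomial size, respectively. Their errors are additive and can far exceed the distance being measured. Clustering coresets [14] give relative error. Recent constructions preserve the Wasserstein distance to all $M$-point measures with nearly linear size [15], and with size $\widetilde O(M/\varepsilon^4)$ [16]. There, however, the objective is linear in the coupling and the geometry is fixed. The GW objective is nonconvex, and deleting a node changes the geometry of all the others.

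Our contributions are the following.

1. For small $\varepsilon$ and $M\ge\varepsilon^{-4}$, we show that preserving all $M$-node template distances takes $M^{\Theta(1/\varepsilon^2)}$ supernodes in the worst case. The lower bound applies to every coarsening algorithm.
2. We condense any network of fixed order to $\widetilde O(M/\varepsilon^4)$ nodes with the same guarantee. In the above range this is optimal, up to logarithms, among all synthetic networks. The main tool transfers guarantees from linear optimal transport to the GW objective of any order.
3. We show that reconstruction error does not reveal this gap. The best coarsening has squared error within a factor $4/3$ of the best sketch of the same size for graphs, and within a factor $2$ for hypergraphs of every order.

## 2. Preliminaries

**Networks:** Fix an order $r\ge2$ and a real Hilbert space $\mathcal H\ne\{0\}$. A network $G=(V,S,\mu)$ consists of a finite set $V$ of size $N$, weights $S:V^r\to\mathcal H$, and a probability measure $\mu$ on $V$. Nodes of mass zero are discarded. Weighted graphs are the case $r=2$, $\mathcal H=\mathbb R$. Node and edge features can be stored as further coordinates of $S$. We write $\mathcal N_M$ for the networks with at most $M$ nodes. The letters $C,c$ denote positive absolute constants that may change between lines.

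**Distances:** Let $T=(A,B,\nu)$ be a second network, and let $\Pi(\mu,\nu)$ be the set of couplings. For a coupling $\pi$, regard $S$ and $B$ as functions on $(V\times A)^r$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi^{\otimes r};\mathcal H)$. The squared GW distance is
$$D(G,T)=\min_{\pi\in\Pi(\mu,\nu)}\|S-B\|_\pi^2 .$$
It does not change when a node is split into twins, meaning copies with identical weights that share its mass. We write $W$ for the squared 2-Wasserstein distance in a Hilbert space.

**Coarsening:** For a partition $P$ of $V$, let $S_P$ be obtained by $\mu$-averaging $S$ over each product of $r$ parts. The coarsening $G_P$ has the parts as nodes, with their total masses and these averaged weights. Its error
$$\operatorname{err}(P)=\|S-S_P\|_\mu^2\ \ge\ D(G,G_P)$$
is the objective of [4].

**Summaries:** An *$(M,\varepsilon)$-summary* of $G$ is a network $G'$ with an offset $\Delta\ge0$ such that
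$$|D(G',T)+\Delta-D(G,T)|\le\varepsilon D(G,T)\qquad\text{for all }T\in\mathcal N_M. \tag{1}$$
As in [14], the offset accounts for discarded variance. Allowing it strengthens our lower bounds, and condensation will not need it. Condition (1) survives sums over a dataset and minima over templates. It thus preserves barycenter and dictionary objectives whose templates have at most $M$ nodes.

## 3. Gromov-Wasserstein Graph Reduction

### 3.1 Coarsening

A sketch may split the mass of a node among several supernodes. This can help, but only slightly.

**Theorem 1.** *For every network $G$ and every $T\in\mathcal N_M$, some partition $P$ with at most $M$ parts satisfies*
$$\operatorname{err}(P)\le\tfrac43D(G,T)\ \text{ if } r=2,\qquad \operatorname{err}(P)\le2D(G,T)\ \text{ for every } r.$$
*The constant $4/3$ cannot be replaced by $1.15$.*

The partition is obtained by assigning each node randomly according to an optimal coupling. With more parts, a coarsening also preserves template distances.

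**Theorem 2.** *For every network $G$, $M\ge1$, and $\varepsilon>0$, there is a partition $P$ with at most $M^{r(1+16/\varepsilon^2)}$ parts such that $(G_P,\operatorname{err}(P))$ is an $(M,\varepsilon)$-summary.*

### 3.2 Random Pair Condensation (RPC)

Like Greedy Pair Coarsening [4], our method looks for pairs of nodes with similar neighborhoods. It then moves mass within each pair in a random direction, without averaging the pair.

By *$S$ in slot $i$* we mean the element of $L^2(\mu)\otimes L^2(\mu^{\otimes(r-1)};\mathcal H)$ obtained by singling out the $i$-th argument. It has a singular value decomposition. The *profile* of a node $x$ is
$$z_x=\big(S(x,\cdot,\dots,\cdot),\ \dots,\ S(\cdot,\dots,\cdot,x)\big)\in L^2(\mu^{\otimes(r-1)};\mathcal H)^r .$$

**Algorithm 1: RPC$(G,M,\varepsilon)$**

Set $d=\lceil C_1r^2M/\varepsilon^2\rceil$ and $n_*=\lceil C_2r^7M\varepsilon^{-4}\log^3(rM/\varepsilon)\rceil$.

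1. For $i=1,\dots,r$, project the current weights onto their top $d$ left singular functions in slot $i$. Call the result $\widetilde S$. Let $\mathcal U$ be the span of all retained functions, and put $\Delta=\|S\|_\mu^2-\|\widetilde S\|_\mu^2$.
2. Compute the profiles $z_x$ of $(V,\widetilde S,\mu)$. They and their norm stay fixed. Set $\mu'=\mu$.
3. While $n=|\operatorname{supp}\mu'|>n_*$:
   - Let $\varphi=(\varphi_j)_j$ be an orthonormal basis of $\mathcal U$ in $L^2(\mu')$. Call $x\in\operatorname{supp}\mu'$ eligible if $\mu'_x\|\varphi(x)\|^2\le4rd/n$.
   - Choose $\lfloor n/4\rfloor$ disjoint eligible pairs, each time minimizing $\min(\mu'_x,\mu'_y)\|z_x-z_y\|^2$.
   - In each pair, move mass $\min(\mu'_x,\mu'_y)$ from one node to the other. Choose the directions by independent fair coins.
4. Return $G'=(V,\widetilde S,\mu')$ and $\Delta$.

**Theorem 3.** *Let $C_1,C_2$ be suitable absolute constants. For every network $G$, $M\ge1$, and $0<\varepsilon\le1/2$, with probability at least $0.9$, RPC stops after $O(\log N)$ rounds and returns an $(M,\varepsilon)$-summary with*
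$$O\big(r^7M\varepsilon^{-4}\log^3(rM/\varepsilon)\big)$$
*nodes. A summary with the same size bound and $\Delta=0$ also exists.*

The size is independent of $N$ and $\dim\mathcal H$. It is nearly linear in $M$, although a template has $M^r$ weights.

## 4. Worst-Case Analysis

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-4}$.*

*(a) For some undirected weighted graph, every $(M,\varepsilon)$-summary that is a coarsening has at least $M^{c/\varepsilon^2}$ nodes.*

*(b) For some undirected weighted graph, every $(M,\varepsilon)$-summary has at least $cM/\varepsilon^4$ nodes.*

*Both lower bounds also hold for networks of any order $r\ge2$ with weights in any $\mathcal H$.*

Sparsification admits no bound independent of $N$. Let $G$ be the loopless complete graph with uniform mass, and let $T$ be one node with a loop of weight one. Then $D(G,T)=1/N$. Deleting or reweighting nodes and edges leaves a loopless graph $G'$. If it has $n$ nodes, then $D(G',T)\ge\sum_x(\mu'_x)^2\ge1/n$, so (1) forces $n\ge N/(1+\varepsilon)$.

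| Reduction | Worst-case number of nodes |
|---|---|
| Sparsification | $\Theta(N)$ |
| Coarsening | $M^{\Theta(1/\varepsilon^2)}$ |
| Condensation | $\widetilde\Theta(M/\varepsilon^4)$ |

*Table 1. Sizes of $(M,\varepsilon)$-summaries of weighted graphs, for $\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-4}$.*

## 5. Discussion

Coarsening is nearly optimal for reconstructing a graph, yet it can be far from optimal for comparing the graph with others. The cause is averaging. It shrinks the directions that a partition does not resolve, and a later template can test one of them. Random mass transfer preserves these directions in expectation.

Several questions remain. We have not determined the best constant in Theorem 1, or the optimal summary size when $M<\varepsilon^{-4}$. Our hard instances are weighted, and the output of RPC need not inherit the sparsity, signs, or symmetry of its input.

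## A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Let $\pi$ be optimal for $(G,T)$. Let $J:L^2(\mu)\to L^2(\nu)$ be conditional expectation under $\pi$, and put $K=J^*J$. Conditional expectation is the best $L^2$ approximation, so
$$D(G,T)\ge\langle S,(I-K^{\otimes r})S\rangle .$$

Give each node $x$ a random label $a(x)$ with law $\pi(x,\cdot)/\mu_x$. Let $P$ be the resulting partition, and let $O$ be the orthogonal projection onto functions constant on its parts. For every $f\in L^2(\mu)$,
$$\mathbb E\|(I-O)f\|^2\le\mathbb E\sum_x\mu_x\big(f(x)-Jf(a(x))\big)^2=\langle f,(I-K)f\rangle .$$
Thus $\bar O:=\mathbb EO\succeq K\succeq0$, and hence $\bar O^{\otimes r}\succeq K^{\otimes r}$.

Let $X$ be the sum over $i$ of $I-O$ acting in slot $i$. Its eigenvalues lie in $\{0,\dots,r\}$, and its kernel is the range of $O^{\otimes r}$. Take $g(s)=s(4-s)/3$ if $r=2$, and $g(s)=2s/(1+s)$ otherwise. Then $g(0)=0$ and $g\ge1$ on $\{1,\dots,r\}$. Both functions are operator concave, since squaring and inversion are operator convex. Therefore
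$$\mathbb E(I-O^{\otimes r})\preceq\mathbb Eg(X)\preceq g(\mathbb EX).$$

Consider a tensor product of eigenvectors of $I-\bar O$ with eigenvalues $t_1,\dots,t_r\in[0,1]$, and put $s=\sum_it_i$. On this vector, $g(\mathbb EX)$ equals $g(s)$ and $I-\bar O^{\otimes r}$ equals $1-\prod_i(1-t_i)$. The latter is at least $s-s^2/4$ when $r=2$, and is always at least $1-e^{-s}\ge s/(1+s)$. Since $\operatorname{err}(P)=\langle S,(I-O^{\otimes r})S\rangle$, both upper bounds hold in expectation.

For the lower bound, take $\mu=(3,1,3)/7$ and the orthonormal mean-zero functions $u=\sqrt{7/6}\,(1,0,-1)$ and $v=(1,-6,1)/\sqrt6$. Let $S=3u\otimes u-2v\otimes v$, so that $\|S\|^2=13$. A two-part partition with unit mean-zero step function $f$ has error
$$13-\big(3\langle f,u\rangle^2-2\langle f,v\rangle^2\big)^2 .$$
Merging the outer nodes gives error $9$. The other two merges have $\langle f,u\rangle^2=7/8$ and error $471/64$. Splitting the middle node equally between the outer ones, with averaged weights, gives squared distortion $13-(18/7)^2=313/49$. The ratio of the last two values exceeds $1.15$. ∎

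### A.2 Proof of Theorem 2

We use the energy increment method of [11, 14]. Given $T\in\mathcal N_M$ and a coupling $\pi$, draw $r$ independent labelings $a^1,\dots,a^r$ as above, and set
$$Y(x_1,\dots,x_r)=B\big(a^1(x_1),\dots,a^r(x_r)\big).$$
Then $Y$ is block-constant for a partition with at most $M^r$ parts. Every $F:V^r\to\mathcal H$ satisfies
$$\mathbb E\langle F,Y\rangle_\mu=\langle F,B\rangle_\pi,\qquad\mathbb E\|F-Y\|_\mu^2=\|F-B\|_\pi^2. \tag{2}$$
So the least error $E_0$ of a partition with at most $M^r$ parts satisfies $E_0\le D(G,T)$ for all $T\in\mathcal N_M$.

Start with a partition $P$ attaining $E_0$. While some refinement with at most $M^r|P|$ parts lowers the error by more than $(\varepsilon/4)^2E_0$, pass to it. There are at most $16/\varepsilon^2$ steps, which gives the size bound. Put $\Delta=\operatorname{err}(P)\le E_0$. For every coupling,
$$\|S-B\|_\pi^2=\Delta+\|S_P-B\|_\pi^2-2\langle S-S_P,B-S_P\rangle_\pi .$$

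Lift an optimal coupling of $(G_P,T)$ so that $\pi(x,\cdot)/\mu_x$ is constant on parts. The last term vanishes, so $D(G,T)\le\Delta+D(G_P,T)$.

Conversely, let $\pi$ be optimal for $(G,T)$, and let $P'$ refine $P$ by the $r$ labelings. The stopping rule gives $\|S_{P'}-S_P\|\le(\varepsilon/4)\sqrt{E_0}$. By (2),
$$\langle S-S_P,B-S_P\rangle_\pi=\mathbb E\langle S_{P'}-S_P,Y-S_P\rangle_\mu\le\tfrac\varepsilon4\sqrt{E_0}\,\|B-S_P\|_\pi\le\tfrac\varepsilon2D(G,T).$$
Hence $\Delta+D(G_P,T)\le(1+\varepsilon)D(G,T)$. ∎

### A.3 Proof of Theorem 3

Apply Lemma 1 below to the $r$ truncations in turn. Their relative errors compound, and the discarded squared norms add up to $\Delta$. For large $C_1$, the network $(V,\widetilde S,\mu)$ with offset $\Delta$ is therefore an $(M,\varepsilon/4)$-summary. Moreover, $\widetilde S\in\mathcal U^{\otimes r}\otimes\mathcal H$ and $\dim\mathcal U\le rd$.

Next apply Lemma 3 to each round. As long as the rounds succeed, the support sizes decrease geometrically. The total failure probability is thus at most $48/n_*$, and the errors sum to at most a constant times their bounds at $n=n_*$. So the hypotheses of Lemma 2 hold with
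$$\theta\le C\sqrt{\frac{rd\log n_*}{n_*}}\le\frac{\varepsilon}{40r^2},\qquad\eta\le C\Big(\frac{M\log^3n_*}{n_*}\Big)^{1/4}\le\frac{\varepsilon}{20r},$$
provided $C_2$ is large. Lemma 2 shows that replacing $\mu$ by $\mu'$ changes each squared template distance by a factor between $e^{-\varepsilon/10}$ and $e^{\varepsilon/10}$. This proves (1).

To remove the offset, start from an $(M,\varepsilon/4)$-summary with weights $S'$, and split one node into $q+1$ twins. Choose orthonormal mean-zero functions $\psi_1,\dots,\psi_q$ supported on the twins, and a unit vector $e\in\mathcal H$. Add to $S'$ the weights
$$R(x_1,\dots,x_r)=\sqrt{\Delta/q}\,\sum_j\psi_j(x_1)\psi_j(x_2)\,e .$$
Then $\|R\|^2=\Delta$. Projection onto the span of the $\psi_j$ in slot 1 fixes $R$ and kills $S'$. It therefore maps $S'-B$ to an element of rank at most $M$. For every coupling,
$$2|\langle R,S'-B\rangle_\pi|\le2\sqrt{M\Delta/q}\,\|S'-B\|_\pi\le\sqrt{M/q}\,\big(\Delta+\|S'-B\|_\pi^2\big).$$
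Taking $q=\lceil16M/\varepsilon^2\rceil$ gives (1) with offset zero. ∎

The first lemma adapts the truncation argument of [14] to tensor unfoldings [17].

**Lemma 1.** *Let $d>M$, let $S_d$ be the rank-$d$ truncation of $S$ in one slot, and put $R=S-S_d$. For every $T\in\mathcal N_M$ and every coupling $\pi$,*
$$\Big|\|S_d-B\|_\pi^2+\|R\|_\mu^2-\|S-B\|_\pi^2\Big|\le4\sqrt{M/(d-M)}\;\|S-B\|_\pi^2 .$$

*Proof.* Lifting to the coupling is an isometry, so it preserves the singular values $\sigma_j$ of $S$. The lift of $B$ has rank at most $M$ in the chosen slot. With $E=\|S-B\|_\pi$, the Eckart-Young theorem gives $\sum_{j>M}\sigma_j^2\le E^2$. Thus $\|R\|\le E$ and $\sigma_{d+1}\le E/\sqrt{d-M}$.

Let $B'$ be $B$ projected away from the top $d$ left singular functions. It has rank at most $M$. The same projection maps $S$ to $R$, so $\|B'-R\|\le E$ and $\|B'\|\le2E$. The left side of the claim equals $2|\langle R,B\rangle|=2|\langle R,B'\rangle|\le2\sigma_{d+1}\sqrt M\,\|B'\|$. ∎

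The next lemma passes from linear transport to the GW objective. We identify a measure on $V$ with its image under $x\mapsto z_x$.

**Lemma 2 (transfer).** *Let $\mathcal U\subseteq L^2(\mu)$ be a subspace and $S\in\mathcal U^{\otimes r}\otimes\mathcal H$, so that the profiles lie in $\mathcal Z=(\mathcal U^{\otimes(r-1)}\otimes\mathcal H)^r$. Let $\mu'$ be a probability measure on $V$ and $\theta,\eta\ge0$. Assume that*

*(i) $e^{-\theta}\|u\|_\mu^2\le\|u\|_{\mu'}^2\le e^\theta\|u\|_\mu^2$ for all $u\in\mathcal U$;*

*(ii) $e^{-\eta}W(\mu,\gamma)\le W(\mu',\gamma)\le e^\eta W(\mu,\gamma)$ for all probability measures $\gamma$ on $\mathcal Z$ with at most $M$ atoms.*

*Put $\kappa=e^{\eta+2r\theta}$ and $G'=(V,S,\mu')$. Then $\kappa^{-r}D(G,T)\le D(G',T)\le\kappa^rD(G,T)$ for all $T\in\mathcal N_M$.*

*Proof.* For measures $\sigma_1,\dots,\sigma_r$ on $V\times A$, let $Q(\sigma_1,\dots,\sigma_r)$ be the integral of $\|S-B\|_{\mathcal H}^2$ against their product, averaged over all orderings of the factors. The form $Q$ is symmetric and multilinear. Writing repeated arguments as powers, we have $Q(\sigma^r)=\|S-B\|_\sigma^2$.

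Let $\pi\in\Pi(\mu,\nu)$ be optimal. Choose $\tau\in\Pi(\mu',\nu)$ to minimize
$$\sum_{j=0}^{r-1}\frac{\kappa^j}{r-j}\,Q(\pi^j,\tau^{r-j}).$$
By first-order optimality on a convex set, $\tau$ also minimizes over $\Pi(\mu',\nu)$ the linear function
$$L(\sigma)=\sum_{j=0}^{r-1}\kappa^jQ(\sigma,\pi^j,\tau^{r-1-j}).$$

We claim that $L$ is a transport cost. Let $b_a$ be the profile of $a$ in $T$. Then
$$L(\sigma)=\sum_{x,a}\sigma(x,a)\|z_x-b_a\|_*^2 .$$
Here $\|\cdot\|_*$ is the norm of $L^2(\omega;\mathcal H)^r$, where $\omega$ is a positive combination of $(r-1)$-fold products of $\pi$ and $\tau$. Let $m$ be the total mass of $\omega$. Tensor products preserve inequalities between positive quadratic forms. So (i) shows that, on $\mathcal Z$, the form $\|\cdot\|_*^2$ is within a factor $e^{r\theta}$ of $m\|\cdot\|^2$.

Let $c_a$ be the $*$-orthogonal projection of $b_a$ onto $\mathcal Z$. For every $\sigma$ with second marginal $\nu$,
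$$L(\sigma)=\sum_{x,a}\sigma(x,a)\|z_x-c_a\|_*^2+\sum_a\nu_a\|b_a-c_a\|_*^2 .$$
The last sum is a nonnegative constant. Applying (ii) to $\gamma=\sum_a\nu_a\delta_{c_a}$, we see that the minima of $L$ over $\Pi(\mu,\nu)$ and $\Pi(\mu',\nu)$ are within a factor $\kappa$ of each other. In particular, $L(\tau)\le\kappa L(\pi)$.

With $q_j=\kappa^jQ(\pi^j,\tau^{r-j})$, this inequality reads
$$q_0+\dots+q_{r-1}\le q_1+\dots+q_r .$$
All mixed terms cancel, leaving $D(G',T)\le q_0\le q_r=\kappa^rD(G,T)$. The other inequality follows in the same way, with $\pi$ optimal in $\Pi(\mu',\nu)$ and $\tau\in\Pi(\mu,\nu)$. ∎

It remains to obtain (i) and (ii) for a single measure. The size needed for (ii) alone is known [16]. We give a direct proof of both, using random halving [18], dual potentials as in [15], and chaining as in [19].

**Lemma 3.** *Suppose a round of RPC takes a measure $\mu$ with $n\ge CM$ atoms to $\mu^+$. With probability at least $1-3/n$, all of the following hold.*

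*(a) The measure $\mu^+$ has at most $15n/16$ atoms.*

*(b) For all $u\in\mathcal U$, $\big|\|u\|_{\mu^+}^2-\|u\|_\mu^2\big|\le C\sqrt{rd\log n/n}\,\|u\|_\mu^2$.*

*(c) For all $\gamma$ with at most $M$ atoms,*
$$|W(\mu^+,\gamma)-W(\mu,\gamma)|\le C(M\log^3n/n)^{1/4}\max\{W(\mu,\gamma),W(\mu^+,\gamma)\}.$$

*Proof.* Since $\sum_x\mu_x\|\varphi(x)\|^2\le rd$, at least $3n/4$ nodes are eligible. For a chosen pair $p=(x_p,y_p)$, put
$$m_p=\min(\mu_{x_p},\mu_{y_p}),\quad\rho_p=\|z_{x_p}-z_{y_p}\|,\quad\lambda_p=m_p\rho_p^2,\quad\Lambda=\max_p\lambda_p .$$
Then $\mu^+-\mu=\sum_p\xi_pm_p(\delta_{x_p}-\delta_{y_p})$ with independent random signs $\xi_p$.

(a) Each pair loses a node with probability at least $1/2$. Apply Hoeffding's inequality.

(b) The Gram matrix of $\varphi$ changes by $\sum_p\xi_pX_p$, where
$$X_p=m_p\big(\varphi(x_p)\varphi(x_p)^\top-\varphi(y_p)\varphi(y_p)^\top\big).$$
Eligibility gives $\sum_pX_p^2\preceq(8rd/n)I$. For symmetric matrices of dimension at most $n$ with $\sum_pX_p^2\preceq vI$, one has $\Pr(\|\sum_p\xi_pX_p\|\ge t)\le2ne^{-t^2/(2v)}$ [20]. This proves (b).

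(c) Fix $\gamma=\sum_a\nu_a\delta_{c_a}$. Put $\mu_t=(1-t)\mu+t\mu^+$, $W(t)=W(\mu_t,\gamma)$, and $W_*=\max\{W(0),W(1)\}$.

We first bound $\Lambda$. Let $s_x$ be the distance from $z_x$ to the nearest $c_a$. At most $n/8$ nodes have $\mu_xs_x^2>8W(0)/n$. Whenever a pair is chosen, at least $n/4$ eligible nodes are unpaired, so more than $M$ of them have $\mu_xs_x^2\le8W(0)/n$. Two of these share a nearest center. The greedy choice therefore gives $\Lambda\le32W(0)/n$.

By linear programming duality,
$$W(t)=\max_w\Big[\sum_x\mu_t(x)f(x)+\sum_a\nu_aw_a\Big],\qquad f(x)=\min_a\big(\|z_x-c_a\|^2-w_a\big). \tag{3}$$
Thus $W(t)$ is convex and piecewise linear. For $w$ optimal at $t$, the number $\sum_x(\mu^+_x-\mu_x)f(x)$ is a subgradient at $t$. Let $a(x)$ be the closest center among those attaining the minimum in $f(x)$. Complementary slackness and $\mu_t\ge(1-t)\mu$ give
$$\sum_x\mu_x\|z_x-c_{a(x)}\|^2\le\frac{W(t)}{1-t}\le\frac{W_*}{1-t}.$$
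Lemma 4 now gives $|W'(t)|\le C(M\log^3n/n)^{1/4}W_*(1-t)^{-3/4}$ almost everywhere. Integrate over $[0,1]$. ∎

**Lemma 4.** *In the setting of Lemma 3, the following holds with probability at least $1-1/n$. For all $(c_a,w_a)_{a\le M}$, with $f$ as in (3) and any choice of minimizers $a(x)$,*
$$\Big|\sum_p\xi_pm_p\big(f(x_p)-f(y_p)\big)\Big|\le CK^{1/4}\Gamma^{3/4},$$
*where $K=M\Lambda\log^3n$ and $\Gamma=n\Lambda+\sum_x\mu_x\|z_x-c_{a(x)}\|^2$.*

*Proof.* Pairs with $\rho_p=0$ contribute nothing and are discarded. Put $F_p=(f(x_p)-f(y_p))/\rho_p^2$. We must bound $\sum_p\xi_p\lambda_pF_p$.

*Scales.* Let $o_a$ be the point nearest to $c_a$ among the $n$ profiles, and set $\ell(x,a)=\|z_x-o_a\|+\|o_a-c_a\|$. This lies between $\|z_x-c_a\|$ and $3\|z_x-c_a\|$. For $u=1,2,4,\dots$, let
$$A_u(p)=\{a:\ell(x_p,a)\le u\rho_p\}.$$
Define $F_p^u$ like $F_p$, with both minima restricted to $A_u(p)$. Set $F^u_p=0$ if this set is empty, and set $F^{1/2}=0$. A difference of squares gives $|F_p^u|\le3u$.

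Let $u_p$ be the least $u$ for which $A_u(p)$ contains $a(x_p)$ and $a(y_p)$. Then $F_p^u=F_p$ for $u\ge u_p$. Also,
$$u_p\rho_p\le6\big(\rho_p+\|z_{x_p}-c_{a(x_p)}\|+\|z_{y_p}-c_{a(y_p)}\|\big),$$
so
$$\sum_p\lambda_pu_p^2\le C\Gamma. \tag{4}$$

*Nets.* Let $u\le\sqrt n$ and $u/n\le\alpha\le10u$. We claim that the set of all possible vectors $F^u$ has an $\alpha$-net in the maximum norm with logarithmic size at most
$$CMu^4\alpha^{-2}\log n. \tag{5}$$

For each $a$, record $o_a$ and $I_a=\{p:a\in A_u(p)\}$. Given $o_a$, the possible sets $I_a$ are nested, so there are at most $n(n+1)$ records. If $I_a$ is nonempty, put $\rho=\min_{p\in I_a}\rho_p$. The vector $v=(c_a-o_a)/(u\rho)$ has norm at most one. So does $v_x=(z_x-o_a)/(2u\rho_p)$, for each endpoint $x$ of a pair $p\in I_a$.

We approximate $v$ by the perceptron procedure with step $\beta=\alpha/(16u^2)$. Start with $\hat v=0$. While $|\langle v_x,v-\hat v\rangle|>\beta$ for some $x$, add $\pm\beta v_x$ to $\hat v$, with the sign of that inner product. Each step lowers $\|v-\hat v\|^2$ by at least $\beta^2$. There are thus at most $(2n+1)^{1/\beta^2}$ outcomes per record. Put
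$$h(x,a)=\|z_x-o_a\|^2-2u\rho\langle z_x-o_a,\hat v\rangle,\qquad w'_a=w_a-\|c_a-o_a\|^2 .$$
At the endpoints of $p\in I_a$, the value $h(x,a)-w'_a$ is within $\alpha\rho_p^2/4$ of $\|z_x-c_a\|^2-w_a$. Using these values changes $F^u$ by at most $\alpha/2$.

Finally, round the resulting vector down to multiples of $\alpha/2$. For fixed records and outcomes, the rounded vector is determined by the signs of the affine functions
$$w'\mapsto h(x_p,a)-h(y_p,b)-w'_a+w'_b-j\alpha\rho_p^2/2,\qquad a,b\in A_u(p),\quad j\in\mathbb Z,\ |j|\le Cn.$$
These $n^{O(1)}$ functions on $\mathbb R^M$ have $n^{O(M)}$ sign patterns. This proves (5).

*Chaining.* Fix $u\le\sqrt n$ and let $H=F^u-F^{u/2}$. Then $\|H\|_\infty\le5u$, and $H$ is supported on $I=\{p:u_p\ge u\}$. By (4), $\sum_{p\in I}\lambda_p^2\le C\Lambda\Gamma/u^2$.

For $1\le j\le\lfloor\log_2n\rfloor$, put $\alpha_j=5u2^{-j}$. Take the difference of the $\alpha_j$-net points for $F^u$ and $F^{u/2}$, and set to zero its coordinates of absolute value at most $2\alpha_j$. The result $H^j$ is supported on $I$ and lies within $4\alpha_j$ of $H$. Put $H^0=0$.

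The increments $H^j-H^{j-1}$ belong to a family that does not depend on the signs and has logarithmic size at most (5) with $\alpha=\alpha_j$. There are $O(\log^2n)$ such families. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every member $g$ of every family satisfies
$$\Big|\sum_p\xi_p\lambda_pg_p\Big|\le C\frac{u^2}{\alpha_j}\sqrt{M\log n}\,\Big(\sum_p\lambda_p^2g_p^2\Big)^{1/2}.$$
Each increment is supported on $I$ and bounded by $12\alpha_j$, so it contributes at most $Cu\sqrt{M\Lambda\Gamma\log n}$. The last approximation error contributes at most $Cu\Lambda$. Hence $|\sum_p\xi_p\lambda_pH_p|\le Cu\sqrt{K\Gamma}$.

Sum over $u\le U$, where $U\le\sqrt n$ is a power of two. By (4), the remainder $F-F^U$ contributes at most $6\sum_{u_p>U}\lambda_pu_p\le C\Gamma/U$. Thus
$$\Big|\sum_p\xi_p\lambda_pF_p\Big|\le C\big(U\sqrt{K\Gamma}+\Gamma/U\big).$$
If $K\le\Gamma\le n^2K$, let $U$ be the largest power of two not exceeding $(\Gamma/K)^{1/4}$. Otherwise use the deterministic bound $3\sum_p\lambda_pu_p\le C\sqrt{n\Lambda\Gamma}$. It suffices when $\Gamma<K$ because $n\Lambda\le\Gamma$, and when $\Gamma>n^2K$ because $\Lambda\le K$. ∎

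## B. Proofs of the Lower Bounds

It suffices to treat symmetric scalar weights with $r=2$. For other $r$ and $\mathcal H$, use instances and templates of the form $s(x_1,x_2)e$, with $s$ symmetric and $e$ a unit vector. The weights of any summary can be projected orthogonally onto functions of this form. This lowers all squared distances to these templates by one constant, which we add to $\Delta$. Coarsenings already have this form.

### B.1 From Networks to Point Sets

Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_q)$ be finitely supported probability measures on $\mathbb R^h$. We define a graph $G_R(\boldsymbol\alpha)$. Each atom $x$ of $\alpha_i$ is a node with mass $\alpha_i(x)/(2q)$ and label $\ell=i$. Each coordinate $j\le h$ is a node with mass $1/(2h)$ and label $\ell=q+j$. The weights are
$$R\big(\ell(v)+\ell(v')\big)+E_{\boldsymbol\alpha}(v,v'),$$
where $E_{\boldsymbol\alpha}(x,j)=E_{\boldsymbol\alpha}(j,x)=\sqrt{2qh}\,x_j$ and $E_{\boldsymbol\alpha}$ vanishes elsewhere. Write $W(\boldsymbol\alpha,\boldsymbol\gamma)=\sum_iW(\alpha_i,\gamma_i)$.

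**Lemma 5.** *Let $q+h\le M$. Suppose that for every positive integer $R$, the graph $G_R(\boldsymbol\alpha)$ has an $(M,\varepsilon)$-summary with at most $n$ nodes. Then there are $\Delta\ge0$ and a list $\boldsymbol\alpha'$ with at most $n$ atoms in total such that*
$$|W(\boldsymbol\alpha',\boldsymbol\gamma)+\Delta-W(\boldsymbol\alpha,\boldsymbol\gamma)|\le\varepsilon W(\boldsymbol\alpha,\boldsymbol\gamma) \tag{6}$$
*for every list $\boldsymbol\gamma$ with at most $M-h$ atoms in total. If the summaries are coarsenings, then $\alpha'_i$ is obtained by replacing the parts of a partition of $\alpha_i$ by their centroids, with at most $n$ parts in total.*

*Proof.* Let $G'_R$ be the summaries, with weights $S'_R$. The nodes of $T_R=G_R(\delta_0,\dots,\delta_0)$ are the labels; denote its weights by $B_R$. By (1), the offsets and the numbers $D(G'_R,T_R)$ are bounded. Let $\pi_R$ be optimal for $(G'_R,T_R)$. Pass to a subsequence on which the node set is fixed, the offsets and the $\pi_R$ converge, and $D(G'_R,T_R)\to D_0$.

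Call a node $v$ *essential* if its mass has a positive limit. Then $\pi_R(v,\ell)$ has a positive limit for some label $\ell$, and the diagonal term of the distortion forces $S'_R(v,v)=2R\ell+O(1)$. This determines $\ell=\ell(v)$. It also shows that any couplings with $T_R$ of bounded distortion send only $O(1/R)$ mass from $v$ to other labels. For essential $v,v'$, the numbers $S'_R(v,v')-R(\ell(v)+\ell(v'))$ are bounded. Pass to a subsequence on which they converge, with limit $E'(v,v')$.

Fix $\boldsymbol\gamma$. A coupling $\sigma$ of $G'_R$ with $G_R(\boldsymbol\gamma)$ induces a coupling $\bar\sigma$ with the labels. The squared distortion of $\sigma$ is
$$\|S'_R-B_R\|_{\bar\sigma}^2-2\langle S'_R-B_R,E_{\boldsymbol\gamma}\rangle_\sigma+\|E_{\boldsymbol\gamma}\|^2. \tag{7}$$
Suppose the first term stays bounded. Then inessential nodes and mismatched labels have vanishing mass, so by Cauchy-Schwarz they contribute $o(1)$ to the middle term. We obtain
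$$D(G'_R,G_R(\boldsymbol\gamma))\to D_0-2\max_\sigma\langle E',E_{\boldsymbol\gamma}\rangle_\sigma+\|E_{\boldsymbol\gamma}\|^2, \tag{8}$$
where the maximum is over label-preserving couplings of the limiting masses. For the upper bound in (8), note that each such coupling is a limit of couplings with $\bar\sigma=\pi_R$, since transportation polytopes depend continuously on their marginals. For the lower bound, apply (7) to optimal couplings. Their first term is bounded by the triangle inequality, and is at least $D(G'_R,T_R)$.

For an essential $v$ with label $i\le q$, define $y_v\in\mathbb R^h$ as follows. Its $j$-th coordinate is the mass-weighted average of $E'(v,v')/\sqrt{2qh}$ over the essential $v'$ with label $q+j$. Let $\alpha'_i$ be the law of $y_v$ within label $i$. Expanding squares shows that the limit in (8) is $W(\boldsymbol\alpha',\boldsymbol\gamma)+\Delta'$, where
$$\Delta'=D_0-\sum_i\int\|y\|^2\,d\alpha'_i .$$
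Since $D_0\ge\|E'\|^2$, Jensen's inequality gives $\Delta'\ge0$.

The same argument applies to $G_R(\boldsymbol\alpha)$ itself. There it yields $\boldsymbol\alpha'=\boldsymbol\alpha$ and $\Delta'=0$, because $D_0\le\|E_{\boldsymbol\alpha}\|^2$. Taking limits in (1) proves (6).

If the summaries are coarsenings, we may assume that the partition is fixed. Then $\ell(v)$ is the average label of the part $v$. These averages have the same distribution as the labels, so no variance is lost and labels are constant on parts. The points $y_v$ are therefore centroids. ∎

### B.2 Proof of Theorem 4

By Lemma 5, it suffices to bound $n$ from below under (6). Write $m(\alpha)=\int\|x\|^2d\alpha$, and let $\operatorname{cor}(\alpha,\gamma)$ be the largest value of $\mathbb E\langle X,Y\rangle$ over couplings. Then
$$W(\alpha,\gamma)=m(\alpha)+m(\gamma)-2\operatorname{cor}(\alpha,\gamma).$$

**(a)** Put $t=\lfloor1/(3\varepsilon)\rfloor$, $k=\lfloor\log_2(M/2)\rfloor$, $h=kt^2$, and $q=1$. For small $\varepsilon_0$ we have $h\le M/2$. Let $\alpha$ be uniform on $\{\pm1\}^h$, and divide the coordinates into $t^2$ blocks of size $k$.

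For a block $I$, let $\gamma_I$ be uniform on the vectors with entries $\pm t$ on $I$ and zero elsewhere. It has at most $M/2$ atoms, and
$$m(\gamma_I)=h,\qquad\operatorname{cor}(\alpha,\gamma_I)\ge h/t,\qquad W(\alpha,\gamma_I)\le2h .$$
Subtracting (6) for $\delta_0$ from (6) for $\gamma_I$ gives
$$\operatorname{cor}(\alpha',\gamma_I)\ge h/t-\tfrac32\varepsilon h\ge h/(2t).$$
By Cauchy-Schwarz, $\int\|y_I\|^2d\alpha'\ge h/(4t^2)$. Summing over the blocks gives $m(\alpha')\ge h/4$.

On the other hand, consider a part of the cube with mass $p$ and centroid $y$. Jensen's inequality gives
$$p\,e^{\|y\|^2}\le\int e^{\langle y,x\rangle}d\alpha(x)\le e^{\|y\|^2/2},$$
so $\|y\|^2\le2\ln(1/p)$. Averaging over at most $n$ parts gives $m(\alpha')\le2\ln n$. Hence $n\ge e^{h/8}\ge M^{c/\varepsilon^2}$.

**(b)** The instance follows the idea of Huang, Li, and Wu [21] of sharing centers among clusters. Their bound concerns subsets of the input. We use two successive queries to handle arbitrary points.

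Put $t=\lfloor1/(90\varepsilon)\rfloor$, $k=\lfloor M/4\rfloor$, $q=t^2$, and $h=t^2+k$. Let $f_1,\dots,f_{t^2},e_1,\dots,e_k$ be an orthonormal basis of $\mathbb R^h$. Let every $\alpha_i$ equal the uniform measure $\alpha$ on the points $tf_s+e_j$. Let $\beta$ be uniform on the points $tf_s$, so that $W(\alpha,\beta)=1$. Every list used below has at most $t^4+k\le M-h$ atoms.

Applying (6) to $(\beta,\dots,\beta)$ gives $\sum_iW(\alpha'_i,\beta)\le2t^2$. So some $\alpha'=\alpha'_i$ satisfies $W(\alpha',\beta)\le6$ and has $n'\le3n/t^2$ atoms.

Now replace the $i$-th entry of this list by a measure $\gamma$ with at most $k$ atoms and $m(\gamma)\le2t^2$. The true total cost is at most $9t^2$. Subtracting (6) for the choice $\gamma=\delta_0$ gives
$$|\operatorname{cor}(\alpha',\gamma)-\operatorname{cor}(\alpha,\gamma)|\le9\varepsilon t^2\le t/10. \tag{9}$$

First let $\gamma$ be uniform on the points $te_j$. Then $\operatorname{cor}(\alpha,\gamma)\ge t$. By (9), there is a coupling of $Y\sim\alpha'$ with a uniform index $J$ such that $\mathbb E\langle Y,e_J\rangle\ge0.9$. We take it to be a vertex of the transportation polytope, so its support has at most $n'+k$ pairs.

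Let $tf_{s(Y)}$ be the atom of $\beta$ nearest to $Y$. Then $\mathbb E\|Y-tf_{s(Y)}\|^2\le6$. Let $\Omega$ be the support of $(s(Y),J)$, and put
$$\zeta=\frac{|\Omega|}{kt^2},\qquad g_j=\sum_{s:(s,j)\in\Omega}f_s .$$
Thus $|\Omega|\le n'+k$ and $\mathbb E\|g_J\|^2=\zeta t^2$.

Suppose that $\zeta\le1/100$, and now let $\gamma$ be the law of $te_J+g_J$. It has $m(\gamma)\le2t^2$. The same coupling and Cauchy-Schwarz give
$$\operatorname{cor}(\alpha',\gamma)\ge0.9t+t-\sqrt{6\zeta}\,t>1.6t .$$
For the original measure,
$$\langle tf_s+e_j,\ te_{j'}+g_{j'}\rangle=t\,\mathbf 1[j=j']+t\,\mathbf 1[(s,j')\in\Omega].$$
The maximum over $j'$ is $2t$ if $(s,j)\in\Omega$, and $t$ otherwise. Hence $\operatorname{cor}(\alpha,\gamma)\le(1+\zeta)t$, which contradicts (9).

It follows that $n'+k>kt^2/100$. For small $\varepsilon_0$ this gives $n'\ge kt^2/200$, and therefore $n\ge kt^4/600\ge cM/\varepsilon^4$. ∎
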